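\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cvr}{C_{vr}}
\newcommand{\Cmp}{C_{MP}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hP}{\widehat P}
\newcommand{\hr}{\widehat r}

\title{Regret of Distributionally Robust Reinforcement Learning\\ with Online Interaction: A Short Proof by Data Processing}
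\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online robust Markov decision process (RMDP), an agent gathers data under nominal dynamics and is judged under adversarial ones. He, Liu, Wang and Xu (2025) bounded the regret of their algorithm ORBIT in terms of the supremal visitation ratio. They covered six settings: total variation, Kullback--Leibler (KL) and $\chi^2$ divergences, each as a constraint or as a penalty. Their proof analyzes a different dual problem in each setting. We give one short proof for all six, with the algorithm and its bonuses unchanged. The main step takes a random map that turns the true transition law into the empirical one and applies it to the adversary's distribution. By data processing, this cannot raise the adversary's cost. The regret analysis then needs no dual variables, covering numbers or burn-in phase. We recover all the stated bounds, except that KL balls of very large radius require an additive polylogarithmic term in the number of episodes. We show that the original bound is false in that regime, for every algorithm. A single two-state example gives the matching lower bounds.
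\end{abstract}

\section{Introduction}

Robust Markov decision processes \citep{iyengar,nilim} model a policy that is trained in one environment and deployed in another. An adversary alters the transition probabilities, either within a divergence ball (a constrained RMDP, or CRMDP) or at a price proportional to the divergence (a regularized RMDP, or RRMDP). Online learning is difficult here because the adversary can steer the agent to states that training seldom reaches.

\citet{he} measured this difficulty by the supremal visitation ratio $\Cvr$. Their main result is that an optimistic value iteration scheme, ORBIT, has regret of order $\sqrt{\Cvr K}$ over $K$ episodes. It covers CRMDPs and RRMDPs with total variation (TV), KL and $\chi^2$ divergences, and comes with lower bounds that match in $\Cvr$ and $K$.

Their proof of the upper bounds uses twenty-three lemmas. Each setting has its own dual formula, its own concentration argument for the dual objective, and its own error recursion. Three settings use $\epsilon$-nets, and two need concentration of variances. Five further lemmas control visit counts by separating well-visited pairs from the others. Since the six conclusions have the same form, we ask:
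\begin{center}
\emph{Is there one elementary reason why all six regret bounds hold?}
\end{center}
There is. Suppose that the adversary answers a transition law $p$ with a distribution $\mu$, and that $p'$ is close to $p$. We construct $\mu'$ close to $\mu$ with $D(\mu'\|p')\le D(\mu\|p)$. The construction does not depend on whether $D$ is a constraint or a penalty. It compares the true and empirical Bellman operators on all value functions at once, so only the empirical model itself has to concentrate.

The paper makes three contributions.
\begin{itemize}
\item We prove one regret bound (Theorem~\ref{thm:main}) from four short lemmas. The bounds of \citet{he} follow by substituting their bonuses. The same theorem permits smaller bonuses, which save a factor $\sqrt S$ in three settings.
\item We correct the CRMDP-KL bound. Let $\Cmp$ be a lower bound on the positive transition probabilities. We prove the bound as stated for radii $\rho\le2\Cmp^{-1/2}$, and with an additive lower-order term for larger radii. Without such a term it fails at $\rho=\Cmp^{-\alpha}$, for every $\alpha>1/2$ (Proposition~\ref{prop:counter}).
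\item We derive the lower bounds for all six settings from one example, without solving the adversary's problem in closed form (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Notations}
Write $[H]=\{1,\dots,H\}$, and let $\vee$ and $\wedge$ denote pointwise maximum and minimum. The probability simplex on $\cS$ is $\Delta(\cS)$, and $pv=\sum_sp(s)v(s)$. The divergence $D(\mu\|p)$ is one of
\[
\TV(\mu,p)=\tfrac12\|\mu-p\|_1,\qquad
\KL(\mu\|p)=\sum_s\mu(s)\ln\frac{\mu(s)}{p(s)},\qquad
\chi^2(\mu\|p)=\sum_s\frac{\mu(s)^2}{p(s)}-1 .
\]
The last two are infinite unless $\mu\ll p$. As in the updates of \citet{he}, TV carries no support restriction. We use $0/0=0$. The symbol $\tO$ suppresses absolute constants and powers of
\[
L=\ln(2SAHK/\delta),
\]
where $S$, $A$ and $H$ count states, actions and steps, and $\delta\in(0,1)$ is the failure probability.

\section{Related Work}

\textbf{Online RMDPs} The closest work is \citet{he}, to whom the ratio $\Cvr$, the algorithm and the theorems reproved here are due. Earlier, \citet{liuxu} and \citet{lu} treated TV balls under assumptions of fail-state type. \citet{ghosha,ghoshb} study other algorithms, with other guarantees, starting from the dual form of the Bellman operator. We know of no other proof of the six bounds for ORBIT.

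\medskip\noindent\textbf{Perturbation of robust Bellman operators} The usual approach perturbs the dual objective \citep{yang22,xu}. For KL balls with a generative model, \citet{wang24} obtained bounds that stay finite as $\rho\to0$, and \citet{li} obtained sample complexity linear in $1/\Cmp$. Our constant $\Cmp^{-1/2}$ reflects the same dependence. \citet{latham} show that the KL operator has no uniform $\ell_1$-Lipschitz constant in the nominal law. \citet{wang26} observe that a large KL radius gives the worst-path problem of \citet{du}, whose sample complexity scales as $1/\Cmp$. Our treatment of large radii rests on the same phenomenon. Maximal coupling and data processing \citep{csiszar} are classical, but we have not seen them combined as in Lemma~\ref{lem:stab}.

\medskip\noindent\textbf{Optimistic exploration} The other ingredients are known, and we include their proofs. Lemma~\ref{lem:opt} is the optimism argument of \citet{azar}, unrolled along the worst-case kernel as in \citet{he}. Bounds on expected inverse counts like Lemma~\ref{lem:count} appear in \citet{jin}, and we prove ours by an exponential moment in the manner of \citet{dann}. It replaces the good-set argument that \citet{he} adapt from \citet{zanette}. Lemma~\ref{lem:conc} uses the method of types \citep[Chapter 11]{cover}. Our lower bound streamlines the rarely visited bandit of \citet{he} and uses the standard two-point method \citep{lattimore}.

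\section{Preliminaries}

\paragraph{Constrained and Regularized Robust MDPs}
The nominal model has transition laws $P_h^o(\cdot|s,a)$ and mean rewards $r_h(s,a)$. Observed rewards lie in $[0,1]$ and may be random. The cost of replacing a transition law $p$ by $\mu$ is
\[
c(\mu,p)=\begin{cases}0&\text{if }D(\mu\|p)\le\rho\\ \infty&\text{otherwise}\end{cases}
\quad\text{(CRMDP)},\qquad\qquad c(\mu,p)=\beta D(\mu\|p)\quad\text{(RRMDP)},
\]
where $\rho,\beta>0$. In both cases $c$ is a nondecreasing function of $D$. Define
\begin{equation}\label{eq:sigma}
\sigma_p(v)=\min_{\mu\in\Delta(\cS)}\{\mu v+c(\mu,p)\},\qquad
(T_hv)(s,a)=r_h(s,a)+\sigma_{P_h^o(\cdot|s,a)}(v).
\end{equation}
The minimum is attained by lower semicontinuity. The map $\sigma_p$ is monotone, and $0\le\sigma_p(v)\le pv$ for $v\ge0$.

The robust value $V_h^\pi$ of a Markov policy $\pi$ is its expected total of rewards and costs from step $h$ on, minimized over the adversary's transition laws. Put $V_h^*=\sup_\pi V_h^\pi$. These functions vanish at $h=H+1$ and obey the robust Bellman equations \citep{iyengar,yang23}
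\[
V_h^\pi(s)=\sum_a\pi_h(a|s)\,(T_hV_{h+1}^\pi)(s,a),\qquad
V_h^*(s)=\max_a\,(T_hV_{h+1}^*)(s,a).
\]

\paragraph{Learning Goal}
In episode $k\in[K]$ the agent sees an initial state $s_1^k$, selects a policy $\pi^k$, and runs it in the nominal model. Its performance is measured by
\[
\Reg(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].
\]

\section{Online Robust Bellman Iteration (ORBIT)}

We recall the algorithm of \citet{he}. Let $n_h^{k-1}(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$, and put $N_h^k=n_h^{k-1}\vee1$. Let $\hr_h^k$ and $\hP_h^k$ be the empirical mean reward and transition law from those visits. Starting from $\hV_{H+1}^k=0$, ORBIT computes, for $h=H,\dots,1$,
\begin{equation}\label{eq:update}
\begin{aligned}
\hQ_h^k(s,a)&=\Big(\hr_h^k(s,a)+\sigma_{\hP_h^k(\cdot|s,a)}\big(\hV_{h+1}^k\big)+b_h^k(s,a)\Big)\wedge(H-h+1),\\
\hV_h^k(s)&=\max_a\hQ_h^k(s,a).
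\end{aligned}
\end{equation}
At unvisited pairs, $\hQ_h^k=H-h+1$. The algorithm then plays a deterministic policy $\pi^k$ that is greedy for $\hQ^k$. By induction, $0\le\hV_h^k\le H-h+1$. The original bonuses are
\begin{equation}\label{eq:bonus}
b_h^k=\gamma\sqrt{2L'/N_h^k}+\gamma_0/K,
\end{equation}
with the parameters in Table~\ref{tab}.

\citet{he} write the update both in the form \eqref{eq:update} and through dual formulas for $\sigma$. Our analysis uses only \eqref{eq:update}. Appendix~\ref{app:dual} checks that the two descriptions agree.

\begin{table}[ht]
\centering
\caption{Parameters of the original bonuses, and the stability constant $\kappa$ of our analysis.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
Setting&$\gamma$&$L'$&$\gamma_0$&$\kappa$\\
\midrule
CRMDP-TV&$2HS$&$\ln(12SAH^2K^2/\delta)$&$1$&$1$\\
CRMDP-KL&$1+\frac{2H\sqrt S}{\rho\Cmp}$&$L$&$0$&$\Cmp^{-1/2}$\\
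CRMDP-$\chi^2$&$(2+\sqrt\rho)HS$&$\ln(192SAH^3K^3/\delta)$&$1+\sqrt\rho$&$\sqrt{1+\rho}$\\
RRMDP-TV&$2H\sqrt S$&$L$&$0$&$1$\\
RRMDP-KL&$1+\beta e^{H/\beta}\sqrt S$&$L$&$0$&$e^{H/(2\beta)}$\\
RRMDP-$\chi^2$&$(2+\frac{3H}{4\beta})HS$&$\ln(48SAH^3K^2/\delta)$&$1+\frac1{4\beta}$&$\sqrt{1+H/\beta}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Results}

We first state the assumptions of \citet{he} and a bound common to all settings. We then specialize it to the original bonuses and give the lower bound.

\subsection{A Common Regret Bound for Online RMDPs}

\begin{definition}[Visitation measures]
For each policy $\pi$, fix a minimizer $P_h^{w,\pi}(\cdot|s,a)$ in \eqref{eq:sigma} for $p=P_h^o(\cdot|s,a)$ and $v=V_{h+1}^\pi$. Given the initial state, let $\mathrm d_h^\pi$ and $\mathrm q_h^\pi$ be the laws of the state at step $h$ when $\pi$ runs under $P^o$ and $P^{w,\pi}$, respectively.
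\end{definition}

\begin{assumption}[Bounded visitation ratio]\label{asm:vr}
The supremum $\Cvr$ of $\mathrm q_h^\pi(s)/\mathrm d_h^\pi(s)$, taken over $\pi,h,s$ and the possible initial states, is finite.
\end{assumption}

\begin{assumption}[For CRMDP-KL only]\label{asm:mp}
Every positive entry of $P^o$ exceeds a constant $\Cmp>0$.
\end{assumption}

All upper bounds below are stated under these assumptions.

\begin{theorem}[Common regret upper bound]\label{thm:main}
In any of the six settings, let $\kappa$ be as in Table~\ref{tab}. Suppose that, for some number $B$, the bonuses satisfy
\begin{equation}\label{eq:cond}
\big(1+\kappa H\sqrt S\big)\sqrt{2L/N_h^k}\ \le\ b_h^k\ \le\ B\big/\sqrt{N_h^k}.
\end{equation}
Then $\Reg(K)\le7BH\sqrt{\Cvr SAKL}$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The smallest bonus allowed by \eqref{eq:cond} gives $\Reg(K)\le20\kappa SH^2L\sqrt{\Cvr AK}$ for every $\rho$ and $\beta$. This improves the original bounds by a factor $\sqrt S$ for CRMDP-TV, CRMDP-$\chi^2$ and RRMDP-$\chi^2$. The proof uses Assumption~\ref{asm:vr} only for deterministic policies.
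\end{remark}

\subsection{Regret Bounds for Constrained Robust MDPs}

\begin{theorem}[CRMDP upper bounds]\label{thm:con}
With probability at least $1-\delta$, ORBIT with the bonuses \eqref{eq:bonus} satisfies
\[
\Reg(K)=\begin{cases}
\tO\big(S^{3/2}H^2\sqrt{\Cvr AK}\big)&(\TV),\\[3pt]
\tO\Big(\big(1+\frac{H\sqrt S}{\rho\Cmp}\big)H\sqrt{\Cvr SAK}\Big)&(\KL,\ \rho\le2\Cmp^{-1/2}),\\[5pt]
\tO\big((1+\sqrt\rho)S^{3/2}H^2\sqrt{\Cvr AK}\big)&(\chi^2).
\end{cases}
\]
For $\rho>2\Cmp^{-1/2}$, the KL bound holds with the additional term $80\Cvr S^2AH^2L^2/\Cmp$.
\end{theorem}

The last regime is degenerate, because a KL ball of radius $\ln(1/\Cmp)$ already contains every distribution on the nominal support. For a fixed problem, the additional term is also negligible as $K\to\infty$. However, \citet{he} state their KL bound for all radii without it, and that statement cannot hold uniformly in the parameters.

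\begin{proposition}[Hard instances for large KL radii]\label{prop:counter}
Fix $\alpha>1/2$ and $K\ge1$, and put $\Cmp=1/(4K)$ and $\rho=\Cmp^{-\alpha}$. For every learning algorithm there is a CRMDP-KL instance with $S=5$, $A=2$, $H=3$ and $\Cvr\le4$, satisfying Assumption~\ref{asm:mp}, on which $\Reg(K)\ge K/2$ with probability at least $1/4$.
\end{proposition}

\begin{remark}
On these instances, with $\delta=1/5$, the original bound would give regret $\tO((1+K^{1-\alpha})\sqrt K)=o(K)$. Thus the exponent $1/2$ in the threshold of Theorem~\ref{thm:con} cannot be increased. The gap in the original proof is the use of $|\ln(1+x)|\le2|x|$, which fails for $x$ near $-1$.
\end{remark}

\subsection{Regret Bounds for Regularized Robust MDPs}

\begin{theorem}[RRMDP upper bounds]\label{thm:reg}
With probability at least $1-\delta$, ORBIT with the bonuses \eqref{eq:bonus} satisfies
\[
\Reg(K)=\begin{cases}
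\tO\big(SH^2\sqrt{\Cvr AK}\big)&(\TV),\\[3pt]
\tO\big((1+\beta e^{H/\beta}\sqrt S)H\sqrt{\Cvr SAK}\big)&(\KL),\\[3pt]
\tO\big((1+H/\beta)S^{3/2}H^2\sqrt{\Cvr AK}\big)&(\chi^2).
\end{cases}
\]
\end{theorem}

\begin{remark}
Each of the six displayed bounds equals $\tO(\gamma H\sqrt{\Cvr SAK})$. The corresponding bound of \citet{he} is this term plus $\tO(\gamma\Cvr SAH)$, so it follows from ours. Dividing by $K$ also recovers their sample complexity $\tO(\gamma^2\Cvr SAH^2/\epsilon^2)$ for average suboptimality $\epsilon$.
\end{remark}

\subsection{Regret Lower Bound}

\begin{theorem}[Common regret lower bound]\label{thm:lower}
Fix any of the six settings, $A\ge2$ and $K\ge C\ge2$. Suppose that either $C=2$ or
\begin{equation}\label{eq:cheap}
c\big((1,0),(1/C,1-1/C)\big)\le1/8.
\end{equation}
For every learning algorithm there is an instance with $S=H=2$ and $C/2\le\Cvr\le C$ on which $\EE[\Reg(K)]\ge\sqrt{\Cvr K}/64$. For a CRMDP satisfying \eqref{eq:cheap}, the instance has $\Cvr=C$.
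\end{theorem}

\begin{remark}
The case $C=2$ allows every $\rho$ and $\beta$. For any $C$, condition \eqref{eq:cheap} holds once $\rho$ is large enough or $\beta$ is small enough. This gives both lower bound theorems of \citet{he} with an absolute constant. Taking $C=2^{2A}$ gives their $\Omega(2^A\sqrt K)$ hard instances.
\end{remark}

\section{Conclusion}

The guarantees for ORBIT follow from a stability property of the adversary's one-step problem, combined with standard optimism. The choice of divergence enters Theorem~\ref{thm:main} only through the constant $\kappa$, and the visitation ratio enters through one change of measure. We have not tried to optimize the dependence on $S$ and $H$.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}

We compare transition laws through the symmetric quantity
\[
\Gamma(p,p')=\bigg(\sum_s\frac{(p(s)-p'(s))^2}{p(s)\vee p'(s)}\bigg)^{1/2}.
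\]
The first lemma is the only step of this proof that distinguishes the settings.

\begin{lemma}[Stability]\label{lem:stab}
Let $p,p'\in\Delta(\cS)$. In the CRMDP-KL setting, assume that the positive entries of $p\vee p'$ are at least $\Cmp$. Then
\[
|\sigma_{p'}(v)-\sigma_p(v)|\le\kappa H\,\Gamma(p,p')\qquad\text{for all }v\in[0,H]^{\cS}.
\]
\end{lemma}

\begin{proof}
Assume $p\ne p'$, write $\Gamma=\Gamma(p,p')$, and let $\mu$ attain $\sigma_p(v)$. It suffices to find $\mu'\in\Delta(\cS)$ with
\begin{equation}\label{eq:goal}
D(\mu'\|p')\le D(\mu\|p)\qquad\text{and}\qquad\TV(\mu,\mu')\le\kappa\Gamma .
\end{equation}
Indeed, \eqref{eq:goal} gives $\sigma_{p'}(v)-\sigma_p(v)\le\mu'v-\mu v\le\kappa H\Gamma$, and the roles of $p$ and $p'$ can be exchanged.

Put $u(s)=1-p'(s)/p(s)$ where $p(s)>p'(s)$, and $u(s)=0$ elsewhere. Then $\sum_sp(s)u(s)^2\le\Gamma^2$, and hence $\TV(p,p')=pu\le\Gamma$.

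\emph{TV.} If $\TV(\mu,p')\le\TV(\mu,p)$, take $\mu'=\mu$. Otherwise, let $\mu'$ be the point on the segment from $\mu$ to $p'$ with $\TV(\mu',p')=\TV(\mu,p)$. Then
\[
\TV(\mu,\mu')=\TV(\mu,p')-\TV(\mu,p)\le\TV(p,p')\le\Gamma.
\]

\emph{KL and $\chi^2$.} Consider the random map that keeps a state $s$ with probability $1-u(s)$ and otherwise redraws it from the law proportional to $(p'-p)_+$. It sends $p$ to $p\wedge p'+(p'-p)_+=p'$. Let $\mu'$ be the image of $\mu$ under the same map. Data processing (Lemma~\ref{lem:dpi}) gives the first half of \eqref{eq:goal}. By Cauchy--Schwarz,
\[
\TV(\mu,\mu')\le\mu u\le\sqrt Z\,\Gamma,\qquad\text{where}\quad Z=\sum_{s:\,p(s)>p'(s)}\frac{\mu(s)^2}{p(s)}.
\]
It remains to check that $Z\le\kappa^2$.
\begin{itemize}
\item CRMDP-$\chi^2$: we have $Z\le1+\chi^2(\mu\|p)\le1+\rho$.
\item RRMDP-$\chi^2$: we have $\beta\chi^2(\mu\|p)\le\sigma_p(v)\le H$, so $Z\le1+H/\beta$.
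\item CRMDP-KL: every denominator in $Z$ is at least $\Cmp$, so $Z\le1/\Cmp$.
\item RRMDP-KL: here $\mu\propto pe^{-v/\beta}$ (Lemma~\ref{lem:gibbs}), so $\mu\le e^{H/\beta}p$ and $Z\le e^{H/\beta}$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-3\delta/4$, for all $k,h$ and all pairs $(s,a)$ with $n_h^{k-1}(s,a)\ge1$,
\[
|\hr_h^k-r_h|\le\sqrt{2L/N_h^k}\qquad\text{and}\qquad\Gamma\big(\hP_h^k,P_h^o\big)\le\sqrt{2SL/N_h^k}.
\]
\end{lemma}

\begin{proof}
For each $(h,s,a)$, draw an i.i.d.\ sequence of outcomes in advance and reveal one at each visit. Fix $(h,s,a)$ and a sample size $1\le n<K$. Let $p=P_h^o(\cdot|s,a)$, and let $\widehat p$ be the empirical law of the first $n$ next states.

The law $\widehat p$ takes at most $(n+1)^{S-1}\le e^{(S-1)L}$ values. The probability of a value $t$ is $e^{-n\KL(t\|p)}$ times its probability when sampling from $t$, so it is at most $e^{-n\KL(t\|p)}$. Hence $\KL(\widehat p\|p)\le SL/n$, except with probability $e^{-L}$.

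For $y>0$, the function $x\mapsto x\ln(x/y)-x+y$ and its derivative vanish at $y$, and its second derivative is $1/x$. It is therefore at least $(x-y)^2/(2(x\vee y))$. Summing over states gives $\Gamma(\widehat p,p)^2\le2\KL(\widehat p\|p)$.

By Hoeffding's inequality, the reward bound fails with probability at most $2e^{-4L}\le e^{-L}/2$. A union bound over $(h,s,a,n)$ gives total failure probability at most $\frac32SAHKe^{-L}=3\delta/4$.
\end{proof}

Let $\mathrm d_h^k$ and $\mathrm q_h^k$ be the visitation measures of $\pi^k$ from $s_1^k$. For an array $g=(g_h^k(s,a))$, define
\[
\langle g\rangle=\sum_{k=1}^K\sum_{h=1}^H\sum_s\mathrm q_h^k(s)\,g_h^k\big(s,\pi_h^k(s)\big),\qquad\text{so that}\quad\langle1\rangle=KH.
\]

\begin{lemma}[Inverse counts]\label{lem:count}
With probability at least $1-\delta/4$, we have $\langle1/N\rangle\le10\,\Cvr SAHL$.
\end{lemma}

\begin{proof}
Let $X_k=\frac1H\sum_h1/N_h^k(s_h^k,a_h^k)\in[0,1]$, evaluated on the trajectory of episode $k$. Successive visits to a fixed $(h,s,a)$ have $1/N=1,1,\frac12,\frac13,\dots$. Therefore
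\[
\sum_kX_k\le SA(2+\ln K)\le3SAL.
\]
Let $m_k$ be the conditional mean of $X_k$ given the earlier episodes, $s_1^k$ and $\pi^k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{m_k/2-X_k}$ is at most $1$. Thus $\EE\exp\sum_k(m_k/2-X_k)\le1$. By Markov's inequality, except with probability $e^{-2L}\le\delta/4$,
\[
\sum_km_k\le2\sum_kX_k+4L\le10SAL.
\]
Finally, $Hm_k=\sum_{h,s}\mathrm d_h^k(s)/N_h^k(s,\pi_h^k(s))$ and $\mathrm q_h^k\le\Cvr\mathrm d_h^k$, so $\langle1/N\rangle\le\Cvr H\sum_km_k$.
\end{proof}

\begin{lemma}[Optimism]\label{lem:opt}
If $0\le\hQ_h^k-T_h\hV_{h+1}^k\le g_h^k$ for all $k$ and $h$, then $\Reg(K)\le\langle g\rangle$.
\end{lemma}

\begin{proof}
Since $T_h$ is monotone, the lower inequality gives $\hV_h^k\ge V_h^*$ by backward induction. The regret of episode $k$ is thus at most $W_1(s_1^k)$, where $W_h=\hV_h^k-V_h^{\pi^k}$.

Fix $s$ and let $a=\pi_h^k(s)$. The law $\mu=P_h^{w,\pi^k}(\cdot|s,a)$ attains the minimum in $(T_hV_{h+1}^{\pi^k})(s,a)$. It is also a candidate, at the same cost, in $(T_h\hV_{h+1}^k)(s,a)$. Hence
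\[
W_h(s)\le g_h^k(s,a)+\big(T_h\hV_{h+1}^k-T_hV_{h+1}^{\pi^k}\big)(s,a)\le g_h^k(s,a)+\mu W_{h+1}.
\]
Iterate over $h$, using $W_{H+1}=0$, and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:conc} and~\ref{lem:count} both hold. At a visited pair we have $\hP_h^k\ll P_h^o$ almost surely, so Lemma~\ref{lem:stab} applies in every setting. Because it holds for all $v$, we may take $v=\hV_{h+1}^k$ and obtain
\[
\big|\hr_h^k+\sigma_{\hP_h^k}(\hV_{h+1}^k)-T_h\hV_{h+1}^k\big|\le\big(1+\kappa H\sqrt S\big)\sqrt{2L/N_h^k}\le b_h^k.
\]
Since $0\le T_h\hV_{h+1}^k\le H-h+1$, the update \eqref{eq:update} satisfies
\[
0\le\hQ_h^k-T_h\hV_{h+1}^k\le2b_h^k.
\]
This also holds at unvisited pairs, where $\hQ_h^k=H-h+1$ and $b_h^k\ge H$. Lemma~\ref{lem:opt}, Cauchy--Schwarz and Lemma~\ref{lem:count} now give
\begin{equation}\label{eq:final}
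\Reg(K)\le2B\big\langle N^{-1/2}\big\rangle\le2B\sqrt{\langle1\rangle\langle1/N\rangle}\le7BH\sqrt{\Cvr SAKL},
\end{equation}
as claimed.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:con} and~\ref{thm:reg}}

In each row of Table~\ref{tab} we have $L\le L'=\mathcal O(L)$ and $\gamma_0\le\gamma$. Since $N_h^k\le K$, the upper inequality in \eqref{eq:cond} holds with $B=\gamma(\sqrt{2L'}+1)$.

The lower inequality holds if $\gamma\ge1+\kappa H\sqrt S$. This is clear for TV. For $\chi^2$ it follows from $\sqrt{1+\rho}\le1+\sqrt\rho$ and $\sqrt{1+H/\beta}\le1+H/(2\beta)$. For RRMDP-KL it follows from $x\le e^{x/2}$ at $x=H/\beta$. For CRMDP-KL it is exactly the condition $\rho\le2\Cmp^{-1/2}$. Theorem~\ref{thm:main} therefore gives the six displayed bounds.

\paragraph{Large KL radii.}
Let $\rho>2\Cmp^{-1/2}$, so that $e^\rho>\rho^2/2>2/\Cmp$. A KL ball of radius $\rho$ then contains the point mass at any state to which its center gives probability at least $\Cmp/2$.

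Work on the same event as before. At a visited pair, let $p$ and $\widehat p\ll p$ be the true and empirical laws. Let $s^*$ minimize $v\in[0,H]^{\cS}$ over the support of $p$. Then
\[
\sigma_p(v)=v(s^*)\le\sigma_{\widehat p}(v)\le H,
\]
and $\sigma_{\widehat p}(v)=v(s^*)$ unless $\widehat p(s^*)<p(s^*)/2$. In that case $\Cmp/4\le\Gamma(\widehat p,p)^2\le2SL/N$. So in every case
\[
0\le\sigma_{\widehat p}(v)-\sigma_p(v)\le\frac{8HSL}{\Cmp N}.
\]
The bonus still dominates the reward error. Hence Lemma~\ref{lem:opt} applies with $g=2b+8HSL/(\Cmp N)$, which is at least $H$ at unvisited pairs. The term $\langle2b\rangle$ is bounded as in \eqref{eq:final}. By Lemma~\ref{lem:count}, the other term contributes at most $80\Cvr S^2AH^2L^2/\Cmp$.\qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take states $x,y$ and horizon $2$. Episodes start at $y$, and every transition leads to $x$ with probability $1/C$. The reward at $y$ is $1$. Put $\epsilon=\frac18\sqrt{C/K}\le\frac18$. In the instance $\cM_\pm$, rewards at $x$ are Bernoulli, with mean $\frac12\pm\epsilon$ for action $1$ and mean $\frac12$ for the other actions.

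A policy with mean reward $m\le\frac58$ at $x$ in step $2$ has robust value
\[
G(m)=\min_{t\in[0,1]}\{2-t(1-m)+c_t\},\qquad c_t=c\big((t,1-t),(1/C,1-1/C)\big).
\]
Every minimizer has $t\ge\frac12$. Indeed, if $C=2$, then any $t<\frac12$ is beaten by $t=\frac12$, which costs nothing. Under \eqref{eq:cheap}, it is beaten by $t=1$, because $(1-t)(1-m)>\frac18\ge c_1$.

The visitation ratio at $x$ is $tC$, and the other ratios are at most $1$. Hence $C/2\le\Cvr\le C$. In a CRMDP satisfying \eqref{eq:cheap}, the minimizer is $t=1$, so $\Cvr=C$.

For $m\le m^*$, inserting the minimizer for $m^*$ into $G(m)$ gives $G(m^*)-G(m)\ge(m^*-m)/2$. Put $z_k=\pi_2^k(1|x)$. Episode $k$ then has regret at least $\epsilon(1-z_k)/2$ in $\cM_+$ and at least $\epsilon z_k/2$ in $\cM_-$.

The state $x$ is visited $K/C$ times in expectation. By the chain rule, the KL divergence between the laws of the whole interaction in $\cM_+$ and $\cM_-$ is at most
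\[
\frac KC\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac KC\cdot16\epsilon^2=\frac14.
\]
By Pinsker's inequality their TV distance is at most $\frac12$, so $\EE_+[1-z_k]+\EE_-[z_k]\ge\frac12$. The two expected regrets thus sum to at least $K\epsilon/4$. One of them is at least $K\epsilon/8=\sqrt{CK}/64\ge\sqrt{\Cvr K}/64$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

The states are $s_0,x,y,w_0,w_1$, and episodes start at $s_0$. The reward is $1$ at $y$ and $w_1$, and $0$ elsewhere. From $s_0$ the agent moves to $x$ or $y$ with equal probability. From $y$ it moves to $w_0$ or $w_1$ with equal probability. The states $w_0$ and $w_1$ are absorbing. In the instance $\cM_i$, $i\in\{1,2\}$, action $i$ leads from $x$ to $w_1$. The other action leads to $w_0$ with probability $1/(2K)$ and to $w_1$ otherwise.

Assumption~\ref{asm:mp} holds. Under any policy, each state that is reachable at a given step has nominal probability at least $1/4$ at that step. A KL adversary reaches no other state, so $\Cvr\le4$.

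Since $\rho\ge\sqrt{4K}\ge\ln(1/\Cmp)$, the value $\sigma_p(v)$ at each nominal law $p$ is the minimum of $v$ on the support of $p$. In $\cM_i$ we therefore have $V_2^\pi(y)=1$ and $V_1^\pi(s_0)=V_2^\pi(x)=\pi_2(i|x)$. Episode $k$ has regret $1-\pi_2^k(i|x)$.

Run the algorithm on both instances with the same randomness, using one coin of bias $1/(2K)$ per episode for the rare transition. With probability at least $1/2$, none of the $K$ coins succeeds. On that event the two runs coincide, and their regrets sum to $K$. Hence for some $i$, the regret in $\cM_i$ is at least $K/2$ with probability at least $1/4$.\qed

\section{Agreement with the Dual Form of the Updates}\label{app:dual}

This appendix confirms that the formulas used by \citet{he} to implement ORBIT evaluate $\sigma_p(v)$. No proof above depends on it. Let $v\in[0,H]^{\cS}$ and $m=\min_sv(s)$, and write $\phi(\beta)=\min_\mu\{\mu v+\beta D(\mu\|p)\}$.

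\paragraph{Regularized settings.}
For TV, put $w=v\wedge(m+\beta)$. Its range has length at most $\beta$, so $\mu v+\beta\TV(\mu,p)\ge\mu w+\beta\TV(\mu,p)\ge pw$. Equality holds when the mass of $p$ on $\{v>m+\beta\}$ is moved to a minimizer of $v$. Thus $\phi(\beta)=m+\beta-\EE_p(m+\beta-v)_+$.

For KL, Lemma~\ref{lem:gibbs} gives $\phi(\beta)=-\beta\ln\EE_pe^{-v/\beta}$.

For $\chi^2$, the problem is a convex quadratic program on the support of $p$. Introduce multipliers $\lambda\ge0$ for the constraints $\mu\ge0$ and complete the square. This gives
\[
\phi(\beta)=\sup_{\lambda\ge0}\big\{\EE_p(v-\lambda)-\Var_p(v-\lambda)/(4\beta)\big\}.
\]
Replacing $v-\lambda$ by its positive part neither lowers the mean nor raises the variance, so $\lambda\in[0,H]^{\cS}$ suffices.

\paragraph{Constrained settings.}
The point $\mu=p$ is strictly feasible, so Lagrange duality gives $\sigma_p(v)=\sup_{\beta>0}\{\phi(\beta)-\beta\rho\}$.

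For TV, substituting $\eta=m+\beta$ gives the objective $\eta-\EE_p(\eta-v)_+-\rho(\eta-m)_+$. It increases below $m$ and decreases above $H$, so it may be maximized over $[0,H]$. For KL, the objective is negative when $\beta>H/\rho$, so those values may be dropped. For $\chi^2$, optimizing over $\beta$ gives the objective $\EE_p(v-\lambda)-\sqrt{\rho\Var_p(v-\lambda)}$.

\paragraph{Unvisited pairs.}
Here the empirical law of \citet{he} is the zero vector. The KL formulas then equal $+\infty$. The other four are nonnegative and come with a bonus of at least $H$. In each case truncation gives $\hQ_h^k=H-h+1$.

\section{Auxiliary Lemmas}

\begin{lemma}[Data processing; \citealp{csiszar}]\label{lem:dpi}
Let $M$ be a stochastic matrix, let $\mu\ll p$, and let $D$ be KL or $\chi^2$. Then $D(\mu M\|pM)\le D(\mu\|p)$.
\end{lemma}
\begin{proof}
Write $D(\mu\|p)=\sum_sp(s)f(\mu(s)/p(s))$ with $f$ convex. The ratio $(\mu M)(t)/(pM)(t)$ is the average of $\mu(s)/p(s)$ with weights $p(s)M(s,t)/(pM)(t)$. Apply Jensen's inequality, multiply by $(pM)(t)$, and sum over $t$.
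\end{proof}

\begin{lemma}[Gibbs variational principle]\label{lem:gibbs}
The unique minimizer of $\mu v+\beta\KL(\mu\|p)$ is $\mu^*(s)=p(s)e^{-v(s)/\beta}/\EE_pe^{-v/\beta}$, and the minimum is $-\beta\ln\EE_pe^{-v/\beta}$.
\end{lemma}
\begin{proof}
The objective equals $\beta\KL(\mu\|\mu^*)-\beta\ln\EE_pe^{-v/\beta}$.
\end{proof}

\begin{lemma}[Hoeffding's and Pinsker's inequalities; see \citealp{lattimore}]
The mean of $n$ independent $[0,1]$-valued variables deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. Any two probability laws satisfy $\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$.
\end{lemma}

\end{document}
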